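\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp limits for the truncation of Carleman weights \\ in Euler and Gear approximations of parabolic null controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fern\'andez-Cara, Morales and Souza compute null controls by truncating a Carleman weight at a height $R$ and using the implicit Euler ($k=1$) or Gear ($k=2$) scheme. We determine how large $R$ can be with $N$ time steps. The space variable is kept continuous, and the final state consists of the last $k$ time levels.

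For Lipschitz diffusions and bounded potentials depending on space and time, in a $C^2$ or convex domain, the final state can be made of size $(C/N)^{N/k}$. With bounded controls, it can be made of size $N^{-\gamma N/k}$ for any $\gamma<1$. For constant coefficients, both bounds are optimal for every initial state that does not vanish outside the closure of the control region.

Still for constant coefficients, and for a control region whose boundary has measure zero, let $R\to\infty$ and $k\log R/(N\log N)\to\theta$. If $\theta=0$, the discrete optimal controls converge to the intended control. If $0<\theta<1$, they converge to the solution of a state-constrained problem, which is a different control for generic data. If $\theta\geq1$, they blow up for the initial states mentioned above. The bounds on the final state have analogs for the Stokes system in smooth domains.
\end{abstract}

\tableofcontents

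\section{Introduction}

Let $\Omega\subset\mathbb R^d$ be a bounded domain, either of class $C^2$ or convex, let $\omega\subset\Omega$ be a non-empty open set and let $T>0$. We write $Q:=\Omega\times(0,T)$, $Q_\omega:=\omega\times(0,T)$ and
\[
G:=\Omega\setminus\overline\omega .
\]
Given $a\in W^{1,\infty}(Q)$ with $a\geq a_0>0$, $b\in L^\infty(Q)$ and $y_0\in L^2(\Omega)$, the state system is
\begin{equation}\label{state}
Ly:=\partial_ty-\dv(a\nabla y)+by=v\one_\omega\ \text{ in }Q,\qquad y|_{\partial\Omega}=0,\qquad y(\cdot\,,0)=y_0 .
\end{equation}
Fix a positive function $\beta\in C^0(\overline\Omega)$ and, for $R\geq1$, set
\[
\rho:=e^{\beta(x)/(T-t)},\qquad \rho_0:=(T-t)^{3/2}\rho,\qquad \rho_R:=\min(R,\rho).
\]
The weights of \cite{FMS} have this form. Let $\mathcal C(y_0,T)$ be the set of solutions $(y,v)$ to \eqref{state} for which
\[
J(y,v):=\frac12\iint_Q\rho^2|y|^2\,dx\,dt+\frac12\iint_{Q_\omega}\rho_0^2|v|^2\,dx\,dt
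\]
is finite. All of them satisfy $y(\cdot\,,T)=0$. The pair that one wants to compute is the minimizer $(\widehat y,\widehat v)$ of $J$ in $\mathcal C(y_0,T)$.

We now discretize in time. Put $\tau:=T/N$, $t_n:=n\tau$ and
\[
\alpha(\zeta)=\sum_{j=0}^k\alpha_j\zeta^j:=
\begin{cases}
1-\zeta&\text{if }k=1\text{ (implicit Euler)},\\
\frac32-2\zeta+\frac12\zeta^2&\text{if }k=2\text{ (Gear)}.
\end{cases}
\]
Let $A_ny:=-\dv(a(\cdot\,,t_n)\nabla y)+b^ny$, where $b^n$ is the mean of $b$ over $(t_{n-1},t_n)$. The domain of $A_n$ is $H^2(\Omega)\cap H^1_0(\Omega)$, see \cite{Gr}. The scheme reads
\begin{equation}\label{scheme}
(L_Ny)^n:=\frac1\tau\sum_{j=0}^k\alpha_jy^{n-j}+A_ny^n=v^n\one_\omega\quad(1\leq n\leq N),\qquad y^0=y^{-1}=y_0 .
\end{equation}
Its state at level $n$ is $Y^n:=(y^n,\dots,y^{n-k+1})$, and $|Y^n|$ is the norm of $Y^n$ in $L^2(\Omega)^k$. Sequences are identified with functions that are constant on each $(t_{n-1},t_n]$. The truncated discrete problem is
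\begin{equation}\label{discrete}
\begin{cases}
\displaystyle\text{Minimize }J_{R,N}:=\frac\tau2\sum_{n=1}^{N-k}\|\rho_R(\cdot\,,t_n)y^n\|^2+\frac\tau2R^2|Y^N|^2+\frac\tau2\sum_{n=1}^{N-1}\|\rho_0(\cdot\,,t_n)v^n\|_\omega^2,\\
\text{Subject to \eqref{scheme} and }v^N=0 .
\end{cases}
\end{equation}
For $k=1$, this is the rectangle rule. For $k=2$, both components of the final state receive the weight $R$. Being strictly convex and coercive, \eqref{discrete} has a unique solution $(y_{R,N},v_{R,N})$.

Above and below, $\|\cdot\|$ and $(\cdot\,,\cdot)$ refer to $L^2(\Omega)$, and a subscript $\omega$ refers to $L^2(\omega)$. The constants $C,c>0$ may change from line to line but never depend on $N$ or $R$. We always take $N$ large enough.

\subsection{Literature}

The functional $J$ is due to Fursikov and Imanuvilov \cite{FI}. Dual methods based on truncated weights appear in \cite{FM}. In \cite{FMS}, Fern\'andez-Cara, Morales and Souza replace $\rho$ by $\rho_R$ and prove two facts about the continuous problem: the optimal controls converge to $\widehat v$ as $R\to\infty$, and the final state is $O(R^{-1}\log R)$. They then run Uzawa algorithms with Euler or Gear time stepping, and report that the computations are robust as $R$ grows. This raises the question of how far their two statements survive time discretization.

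Some restriction is unavoidable, since Zheng \cite{Z} observed that the implicit Euler scheme is not null controllable. The known positive results provide bounded controls and a small final state. This state is bounded by a power of $\tau$ in the abstract setting of \cite{EV}. For time-independent coefficients, Boyer, Hubert and Le Rousseau \cite{BHL} obtain an exponentially small bound, at best of the form $e^{-cN}$.

For the Laplacian with a bounded time-dependent potential, Boyer and Hern\'andez-Santamar\'ia \cite{BH} obtain $\exp(-cN^{1/4})$. Recently, L\"u and Wang \cite{LW} reached $\exp(-c\min\{h^{-4/5},N^{2/5}\})$ for fully discrete Euler schemes of mesh size $h$. We do not know of a matching lower bound for any of these rates in $N$.

\subsection{Plan of the paper}

The relevant quantity turns out to be
\[
\theta_N:=\frac{k\log R}{N\log N}.
\]
Our results are the following.
\begin{itemize}
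\item For all $a$ and $b$ as above, $|Y^N|$ can be made $O((C/N)^{N/k})$. For each $\gamma<1$, bounded controls achieve $O(N^{-\gamma N/k})$.
\item Let $a$ and $b$ be constant and $y_0\not\equiv0$ in $G$. Then no control does better than $(c/N)^{N/k}$, and bounded controls cannot achieve $\gamma=1$. In particular, the second-order scheme reaches only about the square root of what the first-order scheme reaches.
\item Let $a$ and $b$ be constant, $G\neq\emptyset$, $|\partial\omega|=0$ and $R\to\infty$. If $\theta_N\to\theta<1$, the solutions to \eqref{discrete} converge to the minimizer of $J$ under the additional constraint $y=0$ in $G\times((1-\theta)T,T)$. For generic $y_0$, they converge to $(\widehat y,\widehat v)$ if and only if $\theta_N\to0$.
\end{itemize}

Section~\ref{sec:upper} contains the upper bounds. They come from a Carleman inequality whose time weight is separated from its space weight, which lets the large parameter go up to $N$. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:limit} identifies the limits of the optimal controls. The Stokes system is considered in Section~\ref{sec:stokes}. Section~\ref{sec:comments} collects some comments and open questions.

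\section{Upper bounds for the final state}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $a\in W^{1,\infty}(Q)$, $a\geq a_0>0$, $b\in L^\infty(Q)$ and $0<\gamma<1$. There are constants $C$ and $C_\gamma$ such that, for all large $N$ and all $y_0\in L^2(\Omega)$:
\begin{itemize}
\item[(a)] Some control gives $|Y^N|\leq(C/N)^{N/k}\|y_0\|$.
\item[(b)] Some control with $\|v\|_{L^2(Q_\omega)}\leq C_\gamma\|y_0\|$ gives $|Y^N|\leq N^{-\gamma N/k}\|y_0\|$.
\item[(c)] $\min J_{R,N}\leq C_\gamma\big(1+R^2N^{-2\gamma N/k}\big)\|y_0\|^2$ for every $R\geq1$.
\end{itemize}
\end{theorem}

\subsection{Stability and duality}

Extend $a$ as a constant in time and $b$ by zero outside $[0,T]$. Set
\[
(L_N^*p)^n:=\frac1\tau\sum_{j=0}^k\alpha_jp^{n+j}+A_np^n,\qquad P^n:=(p^{n+1},\dots,p^{n+k}).
\]
Summation by parts gives
\begin{equation}\label{green}
\tau\sum_{n=m+1}^{m'}\Big[\big((L_Ny)^n,p^n\big)-\big(y^n,(L_N^*p)^n\big)\Big]=B(Y^{m'},P^{m'})-B(Y^m,P^m).
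\end{equation}
Here $B(Y^n,P^n)=(y^n,p^{n+1})$ if $k=1$, and
\[
B(Y^n,P^n)=2(y^n,p^{n+1})-\tfrac12(y^n,p^{n+2})-\tfrac12(y^{n-1},p^{n+1})\quad\text{if }k=2 .
\]
In both cases, $B$ is given by an invertible $k\times k$ matrix.

In any real Hilbert space, one has $2(u-u',u)\geq|u|^2-|u'|^2$ and the classical $G$-stability inequality (see \cite[Section V.6]{HW})
\begin{equation}\label{Gstab}
4\big(\tfrac32u-2u'+\tfrac12u'',u\big)\geq|u|^2+|2u-u'|^2-|u'|^2-|2u'-u''|^2 .
\end{equation}
With the discrete Gronwall lemma, they give, for $0\leq m\leq m'\leq N$,
\begin{equation}\label{stab}
|Y^{m'}|^2\leq C|Y^m|^2+C\tau\sum_{m<n\leq m'}\|(L_Ny)^n\|^2,\qquad |P^m|\leq C|P^{m'}| .
\end{equation}
The second estimate assumes that $(L_N^*p)^n=0$ for $m<n\leq m'$.

\subsection{A Carleman inequality}

We fix $\eta\in C^2(\overline\Omega)$ with $\nabla\eta\neq0$ in $\overline\Omega\setminus\omega$ and $\partial_\nu\eta\leq0$ on $\partial\Omega$. For $C^2$ domains, it is provided by \cite[Lemma 1.1]{FI}. For convex domains, take $\eta=-|x-x_0|^2$ with $x_0\in\omega$.

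The next lemma is the classical computation of \cite{FI}, with the time derivative replaced by an almost normal operator. The norms in it are those of $L^2(\Omega;H)$.

\begin{lemma}\label{lem:operator}
Given $a_0,a_1>0$, there exist a positive function $\phi\in C^2(\overline\Omega)$ and $\eps_0,s_0,C>0$ with the following property. Let $A=-\dv(a\nabla\,\cdot)$, where $a=a(x)\geq a_0$ and $\|a\|_{W^{1,\infty}}\leq a_1$. Let $s\geq s_0$, and let $Z$ be a bounded operator on a real Hilbert space $H$ such that
\begin{equation}\label{hypZ}
(Z\xi,\xi)_H\geq-\eps_0s^2|\xi|_H^2\quad\forall\xi\in H,\qquad\|Z^*Z-ZZ^*\|\leq\eps_0s^3 .
\end{equation}
Then every $u\in(H^2\cap H_0^1)(\Omega;H)$ satisfies
\begin{equation}\label{carlZ}
s^3\|e^{s\phi}u\|^2+s\|e^{s\phi}\nabla u\|^2+s^{-1}\|e^{s\phi}\Delta u\|^2\leq C\|e^{s\phi}(A+Z)u\|^2+Cs^3\|e^{s\phi}u\|_\omega^2 .
\end{equation}
\end{lemma}

\begin{proof}
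Let $\phi:=e^{\lambda\eta}$ with $\lambda\geq1$, and let $X:=a\nabla\phi$. Recall that $D^2\phi=\phi\,(\lambda^2\nabla\eta\otimes\nabla\eta+\lambda D^2\eta)$. Hence there is $M$, depending only on $a_1$ and $\eta$, such that $a+|\nabla a||\nabla\eta|\leq M$ and
\begin{align*}
2\,\partial_iX_j\,\xi_i\xi_j-(\nabla a\cdot\nabla\phi)|\xi|^2&\geq-M\lambda\phi|\xi|^2\qquad\forall\xi\in\mathbb R^d,\\
X\cdot\nabla(a|\nabla\phi|^2)&\geq a|\nabla\phi|^2\lambda\phi\,(2a_0\lambda|\nabla\eta|^2-M).
\end{align*}
Fix $\lambda$ so that $2a_0\lambda|\nabla\eta|^2\geq6M$ in $\overline\Omega\setminus\omega$. Choose $g_0\in C^1(\overline\Omega)$ with $|g_0-\Delta\phi|\leq\lambda\phi$, and put $g:=ag_0+3M\lambda\phi$ and $h:=g-\dv X$. Then $g$ is Lipschitz and $2M\lambda\phi\leq h\leq4M\lambda\phi$.

Let $Z_\pm:=(Z\pm Z^*)/2$, $w:=e^{s\phi}u$ and $F:=e^{s\phi}(A+Z)u$. We have $F+shw=S_1+S_2$, where
\[
S_1:=Aw-s^2a|\nabla\phi|^2w+Z_+w,\qquad S_2:=2sX\cdot\nabla w+sgw+Z_-w .
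\]
The operator $Z_-$ is skew-adjoint and independent of $x$, so $Z_-w$ is orthogonal to the first two terms of $S_1$. Integrating by parts in the other products, we get
\begin{align*}
(S_1,S_2)={}&s\int_\Omega a\Big[2\,\partial_iX_j(\partial_iw,\partial_jw)_H+(h-\nabla a\cdot\nabla\phi)|\nabla w|^2\Big]-s\int_{\partial\Omega}a^2\partial_\nu\phi\,|\partial_\nu w|^2\\
&+s^3\int_\Omega\Big[X\cdot\nabla(a|\nabla\phi|^2)-ha|\nabla\phi|^2\Big]|w|^2+s\int_\Omega a\,(w,\nabla g\cdot\nabla w)_H\\
&+s\int_\Omega h\,(Zw,w)_H+\tfrac14\big(\|Zw\|^2-\|Z^*w\|^2\big).
\end{align*}
The first integral contributes at least $cs\|\nabla w\|^2$, and the boundary term is non-negative. The second line is at least $cs^3\|w\|^2-Cs^3\|w\|_\omega^2-Cs\|w\|\|\nabla w\|$. Since $0\leq h\leq C$, the third line is at least $-C\eps_0s^3\|w\|^2$. On the other hand, $(S_1,S_2)\leq\|F\|^2+Cs^2\|w\|^2$. For small $\eps_0$ and large $s_0$, it follows that
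\[
s^3\|w\|^2+s\|\nabla w\|^2\leq C\|F\|^2+Cs^3\|w\|_\omega^2 .
\]
Finally, \eqref{hypZ} applied to $\nabla w$ shows that $(Aw,(Z+\eps_0s^2)w)\geq0$. Therefore
\[
\|Aw\|\leq\|(A+Z+\eps_0s^2)w\|\leq\|F\|+Cs\|\nabla w\|+Cs^2\|w\| .
\]
Returning to $u$, we obtain \eqref{carlZ}.
\end{proof}

We come back to coefficients that depend on $x$ and $t$. For a constant $\eps\in(0,1]$, to be fixed in the next lemma, we define
\begin{equation}\label{mu}
\mu=\mu(s):=\frac1k\log(1+\eps\tau s^2),\qquad r:=e^\mu .
\end{equation}
We may assume $\tau\leq1$, so that $\mu\leq s$ and $\mu\leq\tau s^2$.

\begin{lemma}\label{lem:carleman}
There exist $\eps,s_0,C>0$ such that the following holds for $s_0\leq s\leq N$. Let $(\kappa_n)_{n\in\mathbb Z}$ be positive numbers whose ratios $r_n:=\kappa_n/\kappa_{n+1}$ satisfy
\begin{equation}\label{ratios}
r_n\leq r,\qquad r^{2k-2}\,|r_n^2-r_{n-1}^2|\leq16(r^k-1)^2/s .
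\end{equation}
Then every finitely supported sequence $(p^n)$ in $H^2(\Omega)\cap H_0^1(\Omega)$ satisfies
\[
s^3\sum_n\kappa_n^2\|e^{s\phi}p^n\|^2\leq C\sum_n\kappa_n^2\|e^{s\phi}(L_N^*p)^n\|^2+Cs^3\sum_n\kappa_n^2\|e^{s\phi}p^n\|_\omega^2 .
\]
\end{lemma}

\begin{proof}
On $H=\ell^2(\mathbb Z)$, define $(\Theta u)^n:=r_nu^{n+1}$ and $Z:=\tau^{-1}\alpha(\Theta)$. For $u^n:=\kappa_np^n$, we have $\kappa_n(L_N^*p)^n=(Zu)^n+A_nu^n$.

Let us check \eqref{hypZ}. The operator $\Theta/r$ is a contraction. Applying \eqref{Gstab}, or its analog for $k=1$, with $u'=\Theta u/r$ and $u''=\Theta u'/r$, we see that $(\alpha(\Theta/r)u,u)_H\geq0$. Moreover, $\|\alpha(\Theta)-\alpha(\Theta/r)\|\leq3(r^k-1)$. Hence $(Zu,u)_H\geq-3\eps s^2|u|_H^2$.

Next, $[\Theta^*,\Theta]$ is diagonal, with entries $r_{n-1}^2-r_n^2$, and
\[
\|[\Theta^{*i},\Theta^j]\|\leq ij\,r^{i+j-2}\|[\Theta^*,\Theta]\| .
\]
By \eqref{ratios}, $\|[Z^*,Z]\|\leq144\,\eps^2s^3$. Thus \eqref{hypZ} holds if $\eps$ is small.

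To handle the time dependence of $a$, let $\sigma:=(\eps_1/s)^{1/2}$. Choose $\chi\in C_c^\infty(-1,1)$ such that the functions $\chi_j(t):=\chi(t/\sigma-j)$ satisfy $\sum_j\chi_j^2=1$. Apply Lemma~\ref{lem:operator} to $(\chi_j(t_n)u^n)_n$ with the coefficient $a(\cdot\,,j\sigma)$, and sum over $j$. When $\chi_j(t_n)\neq0$,
\[
|A_nu^n+\dv(a(\cdot\,,j\sigma)\nabla u^n)|\leq C\big(\sigma|\Delta u^n|+|\nabla u^n|+|u^n|\big).
\]
Also, $\sum_j|\chi_j(t)-\chi_j(t')|^2\leq C\sigma^{-2}|t-t'|^2$, whence $\sum_j|[Z,\chi_j]u|_H^2\leq Cr^{2k}\sigma^{-2}|u|_H^2$. We obtain \eqref{carlZ} with $Zu+(A_nu^n)_n$ in place of $(A+Z)u$, and with the additional terms
\[
C\eps_1s^{-1}\|e^{s\phi}\Delta u\|^2+C\|e^{s\phi}\nabla u\|^2+C\big(1+r^{2k}s/\eps_1\big)\|e^{s\phi}u\|^2
\]
on the right. Since $s\leq N$, one has $r^k\leq1+\eps Ts$. These terms are therefore absorbed if we choose first $\eps_1$ small, then $\eps$ small and finally $s_0$ large.
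\end{proof}

\subsection{Control in a time window}

\begin{proposition}\label{prop:step}
There exists $C_1$ such that, if $s_0\leq s\leq N$ and $0\leq m<m+\ell\leq N$, then for every $Y^m$ there is a control acting at the levels $m<n\leq m+\ell$ with
\begin{equation}\label{step}
\|v\|_{L^2(Q_\omega)}+e^{\mu(s)\ell}\,|Y^{m+\ell}|\leq e^{C_1s}|Y^m| .
\end{equation}
\end{proposition}

\begin{proof}
To simplify the notation, take $m=0$. Let $K:=k+\max\phi$ and $q:=\lceil Ks/\mu\rceil$. Then
\[
q\geq k,\qquad Ks\leq\mu q\leq(K+1)s,\qquad(q\tau)^{-1}\leq s .
\]
If $\ell<6q$, then $\mu\ell\leq Cs$, and $v=0$ does the job by \eqref{stab}. We thus assume $\ell\geq6q$.

\smallskip
\emph{The weights.} Put $\bar\mu:=\min(\mu,1)$ and $q':=\lceil s/\bar\mu\rceil$. Let $r_n^2$ equal $r^{-2}$ for $n\leq5q$, equal $r^2$ for $n\geq5q+q'$, and be affine in $n$ in between. Since $r^2-r^{-2}\leq4\bar\mu r^2$ and $r^k\bar\mu\leq2(r^k-1)$, condition \eqref{ratios} holds. For $1\leq j\leq q'$, we have $r_{5q+j}^2\geq\max(r^{-2},r^2j/q')$. Consequently,
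\[
\sum_{j=1}^{q'}(\mu-\log r_{5q+j})\leq\min\Big(2\mu q',\ \frac12\sum_{j=1}^{q'}\log\frac{q'}j\Big)\leq2\bar\mu q'\leq4s .
\]
Normalize the weights by $\kappa_{3q}=1$. Then $\kappa_n\leq e^{Cs}$ for all $n$, and
\begin{equation}\label{kappa}
\kappa_n\leq e^{-Ks}\ \ (n\leq2q),\qquad\kappa_n\geq1\ \ (3q\leq n\leq5q),\qquad\kappa_n\leq e^{Cs-\mu n}\ \ (n\geq3q).
\end{equation}

\smallskip
\emph{Observability.} Let $(L_N^*p)^n=0$ for $1\leq n\leq\ell$, with $P^\ell$ arbitrary. Choose $\chi_n\in[0,1]$, with increments at most $1/q$, such that $\chi_n=0$ for $n\leq k$ and $n>\ell$, and $\chi_n=1$ for $k+q\leq n\leq\ell+1-q$. Then $(L_N^*(\chi p))^n$ vanishes unless $1\leq n\leq2q$ or $\ell-2q<n\leq\ell$. At those levels, it equals
\[
\frac1\tau\sum_{j=1}^k\alpha_j(\chi_{n+j}-\chi_n)p^{n+j},
\]
and its norm is at most $Cs|P^n|$. By \eqref{stab}, $|P^n|\leq C|P^{3q}|$ in the first range and $|P^n|\leq C|P^\ell|$ in the second. Also by \eqref{stab},
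\[
\sum_{n=3q}^{5q}\|p^n\|^2\geq\frac1k\sum_{n=3q}^{4q}|P^n|^2\geq cq\,|P^{3q}|^2 .
\]
We apply Lemma~\ref{lem:carleman} to $\chi p$, use \eqref{kappa} and $1\leq e^{s\phi}\leq e^{Ks}$, and divide by $s^3q$. This gives
\[
|P^{3q}|^2\leq\frac Cs|P^{3q}|^2+e^{Cs-2\mu\ell}|P^\ell|^2+\frac{e^{Cs}}q\sum_{n=1}^\ell\|p^n\|_\omega^2 .
\]
We increase $s_0$ to absorb the first term on the right. Since $1/q\leq s\tau$, we conclude that
\begin{equation}\label{obs}
|P^0|^2\leq e^{Cs}\Big(\tau\sum_{n=1}^\ell\|p^n\|_\omega^2+e^{-2\mu\ell}|P^\ell|^2\Big).
\end{equation}

\smallskip
\emph{Duality.} By \eqref{obs} and the Riesz theorem, there exist $v$ and $\Xi\in L^2(\Omega)^k$, of norm at most $e^{Cs}|Y^0|$, such that
\[
B(Y^0,P^0)=-\tau\sum_{n=1}^\ell(v^n,p^n)_\omega+e^{-\mu\ell}(\Xi,P^\ell)\qquad\forall P^\ell .
\]
For this control, \eqref{green} reads $B(Y^\ell,P^\ell)=e^{-\mu\ell}(\Xi,P^\ell)$ for all $P^\ell$. This proves \eqref{step}.
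\end{proof}

We now iterate in the manner of Lebeau and Robbiano \cite{LR}.

\begin{proposition}\label{prop:window}
Let $0\leq t'<t''\leq T$ and $0<\gamma<(t''-t')/T$. Put $m':=\lceil t'/\tau\rceil$ and $m'':=\lfloor t''/\tau\rfloor$. For all large $N$ and every $Y^{m'}$, there is a control acting at the levels $m'<n\leq m''$ such that
\[
\|v\|_{L^2(Q_\omega)}\leq C(t',t'',\gamma)\,|Y^{m'}|,\qquad|Y^{m''}|\leq N^{-\gamma N/k}|Y^{m'}| .
\]
\end{proposition}

\begin{proof}
Fix $\gamma<\gamma'<(t''-t')/T$ and a large $s_*\geq s_0$. Let $s^{(j)}:=2^js_*$, and let $I$ be the largest integer with $s^{(I)}\leq N/s_*$. For $0\leq j<I$, apply Proposition~\ref{prop:step} on consecutive windows, with
\[
s=s^{(j)},\qquad\ell=\ell_j:=\lceil4C_1s^{(j)}/\mu(s^{(j)})\rceil .
\]
Since $\mu(s)\geq c\min(1,\tau s^2)$, these stages take a total time
\[
\tau\sum_{j<I}\ell_j\leq I\tau+C\sum_{j<I}\big(\tau s^{(j)}+1/s^{(j)}\big)\leq I\tau+C/s_* .
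\]
If $s_*$ and then $N$ are large, at least $\gamma'N$ steps are left. We use all of them in a last stage, with $s=s^{(I)}$.

After stage $j<I$, the state has norm at most $e^{-3C_1s^{(j)}}|Y^{m'}|$. The control of stage $j+1$ therefore has norm at most $e^{-C_1s^{(j)}}|Y^{m'}|$, and the cost is bounded. Finally, $s^{(I)}\geq N/(2s_*)$ gives $k\mu(s^{(I)})\geq\log(cN)$. Hence
\[
|Y^{m''}|\leq e^{C_1N}(cN)^{-\gamma'N/k}|Y^{m'}|\leq N^{-\gamma N/k}|Y^{m'}| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), take $m=0$ and $s=\ell=N$ in Proposition~\ref{prop:step}, and note that $k\mu(N)\geq\log(\eps TN)$.

For (b) and (c), choose $\gamma<\gamma'<t''/T<1$. Apply Proposition~\ref{prop:window} on $[0,t'']$ with the exponent $\gamma'$, and use no control afterwards. By \eqref{stab}, the state is $O(\|y_0\|)$ at all levels and $O(N^{-\gamma'N/k}\|y_0\|)$ from level $m''$ on. The weights are bounded on $[0,t'']$ and $\rho_R\leq R$ everywhere, so both assertions follow.
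\end{proof}

\section{Lower bounds for the final state}\label{sec:lower}

In this section and the next one, $a$ and $b$ are constant.

\begin{theorem}\label{thm:lower}
Assume that $y_0\not\equiv0$ in $G$.
\begin{itemize}
\item[(a)] There exists $c>0$, depending on $y_0$, such that $|Y^N|\geq(c/N)^{N/k}$ for all large $N$ and all controls.
\item[(b)] Consider controls $v_N$ along a sequence $N\to\infty$. If, for every $\gamma<1$, one has $|Y^N|\leq N^{-\gamma N/k}$ for large $N$, then $\|v_N\|_{L^2(Q_\omega)}\to\infty$.
\end{itemize}
\end{theorem}

The obstruction is that, away from the control, the scheme can be run backwards by applying differential operators. This locality is behind the negative result in \cite{Z}. We quantify it with Ehrenpreis' mollifiers, see \cite[Sections 1.3--1.4]{Ho}.

\begin{lemma}\label{lem:back}
Let $\psi\in C_c^\infty(G)$. There exist $C>0$ and $\psi_N\in C_c^\infty(G)$, with $\psi_N\to\psi$ in $L^2(\Omega)$, such that every solution to \eqref{scheme} satisfies
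\begin{equation}\label{back}
|(y^m,\psi_N)|\leq C\,(CN)^{(N-m)/k}\,|Y^N|,\qquad0\leq m\leq N .
\end{equation}
\end{lemma}

\begin{proof}
Put $D:=\tau(-a\Delta+b)$. In the sense of distributions in $G$,
\[
y^{n-1}=(1+D)y^n\quad(k=1),\qquad y^{n-2}=4y^{n-1}-(3+2D)y^n\quad(k=2).
\]
By induction, $y^{N-j}=\sum_{i<k}q_{j,i}(D)y^{N-i}$ in $G$, where the $q_{j,i}$ are polynomials of degree at most $j/k$. For each $j$, the absolute values of all their coefficients add up to at most $9^j$. It is thus enough to find $\psi_N\to\psi$ with $\|D^l\psi_N\|\leq(CN)^l\|\psi\|$ for $0\leq l\leq N$.

Take $\delta>0$ with $\operatorname{supp}\psi+[-\delta,\delta]^d\subset G$. Let $\psi_N$ be the convolution of $\psi$ with $2N$ copies of the uniform probability density on $[-\frac\delta{2N},\frac\delta{2N}]^d$. Then $\psi_N\in C_c^\infty(G)$, and its Fourier transform is that of $\psi$ multiplied by
\[
m_N(\xi)=\prod_{i=1}^d\Big(\frac{\sin(\delta\xi_i/2N)}{\delta\xi_i/2N}\Big)^{2N}.
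\]
We have $0\leq m_N\leq1$ and $m_N\to1$ pointwise, so $\psi_N\to\psi$. Using the largest component of $\xi$, we also get $|\xi|^{2l}m_N(\xi)\leq(2\sqrt d\,N/\delta)^{2l}$ for $l\leq N$. Since $\tau N^2=TN$, Plancherel's identity gives the required bound.
\end{proof}

\begin{lemma}\label{lem:confine}
Let $0\leq\theta\leq1$, and let $(y_N,v_N)$ solve \eqref{scheme}, with $v_N$ bounded in $L^2(Q_\omega)$. Assume that, for every $\gamma<\theta$, $|Y^N|\leq N^{-\gamma N/k}$ for large $N$. Then $y_N$ is bounded in $L^2(Q)$, every weak limit $(y,v)$ solves \eqref{state}, and
\begin{equation}\label{constraint}
y=0\quad\text{in }G\times((1-\theta)T,T).
\end{equation}
\end{lemma}

\begin{proof}
The $y^n$ are uniformly bounded by \eqref{stab}. In \eqref{green}, take $p^n=\chi(t_n)e$, where $e$ is a Dirichlet eigenfunction and $\chi$ is smooth and vanishes near $T$. Since $B(Y^0,P^0)\to\chi(0)(y_0,e)$, we obtain \eqref{state} in the limit.

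Let $\psi\in C_c^\infty(G)$ and $0<\gamma'<\gamma<\theta$. If $t_m\geq(1-\gamma')T$, then \eqref{back} gives
\[
|(y^m,\psi)|\leq C\|\psi-\psi_N\|+C(CN)^{\gamma'N/k}N^{-\gamma N/k}.
\]
The right-hand side tends to zero and does not depend on $m$. This yields \eqref{constraint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), choose $\psi\in C_c^\infty(G)$ with $(y_0,\psi)\neq0$ and take $m=0$ in \eqref{back}. For (b), suppose that a subsequence of the $v_N$ is bounded. Lemma~\ref{lem:confine} with $\theta=1$ provides a solution to \eqref{state} that vanishes in $G\times(0,T)$. As it belongs to $C^0([0,T];L^2(\Omega))$, we get $y_0=0$ in $G$, a contradiction.
\end{proof}

\section{The limits of the discrete optimal controls}\label{sec:limit}

Besides taking $a$ and $b$ constant, we now assume that $G\neq\emptyset$ and that $\partial\omega$ has Lebesgue measure zero. For $0\leq\theta<1$, consider the problem
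\begin{equation}\label{limit}
\begin{cases}
\text{Minimize }J(y,v),\\
\text{Subject to }(y,v)\in\mathcal C(y_0,T)\text{ and }y=0\text{ in }G\times((1-\theta)T,T).
\end{cases}
\end{equation}
System \eqref{state} is null controllable on every time interval, with a control bounded in terms of the datum. This classical fact also follows by letting $N\to\infty$ in Proposition~\ref{prop:window}. Hence the admissible set of \eqref{limit} is a non-empty closed affine space, and there is a unique solution $(\widehat y_\theta,\widehat v_\theta)$. For $\theta=0$, it is $(\widehat y,\widehat v)$.

\subsection{Convergence and blow-up}

\begin{theorem}\label{thm:limit}
Under these assumptions, let $N\to\infty$ along a sequence and let $R=R_N\to\infty$.
\begin{itemize}
\item[(a)] If $\theta_N\to\theta\in[0,1)$, then $(y_{R,N},v_{R,N})\to(\widehat y_\theta,\widehat v_\theta)$ strongly in $L^2(Q)\times L^2(Q_\omega)$, and $\min J_{R,N}\to J(\widehat y_\theta,\widehat v_\theta)$.
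\item[(b)] If $\liminf\theta_N\geq1$ and $y_0\not\equiv0$ in $G$, then $\|v_{R,N}\|_{L^2(Q_\omega)}\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}(c), the optimal final state satisfies
\begin{equation}\label{optfinal}
|Y^N|\leq C_\gamma\sqrt N\,\big(R^{-1}+N^{-\gamma N/k}\big)\|y_0\|\qquad\forall\gamma\in(0,1).
\end{equation}
Together with Theorem~\ref{thm:lower}(b), this proves (b). To prove (a), we first show that
\begin{equation}\label{limsup}
\limsup\,\min J_{R,N}\leq J(\widehat y_\theta,\widehat v_\theta).
\end{equation}

\emph{Step 1: regularization.} Let $t_*:=(1-\theta)T$ and $0<\delta<t_*/4$. Extend $(\widehat y_\theta,\widehat v_\theta)$ by zero for $t>T$. With a smooth probability density $j_\delta$ supported in $(\delta,2\delta)$, set
\[
(z,u)(t):=\int(\widehat y_\theta,\widehat v_\theta)(t+\sigma)\,j_\delta(\sigma)\,d\sigma,\qquad t\geq-\delta .
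\]
This pair is smooth in time with values in $L^2$, and $Lz=u\one_\omega$. It vanishes for $t\geq T-\delta$, and $z=0$ in $G$ for $t\geq t_*-\delta$. Moreover, $z(0)\to y_0$ as $\delta\to0$. Since $\partial_t\log\rho\geq0$ and $\partial_t\log\rho_0\geq-C$, Jensen's inequality gives $J(z,u)\leq e^{C\delta}J(\widehat y_\theta,\widehat v_\theta)$.

\smallskip
\emph{Step 2: discretization.} Keep $\delta$ fixed and put $z^n:=z(t_n)$. Then $(L_Nz)^n=u(t_n)\one_\omega+f^n$, where
\[
f^n:=\frac1\tau\sum_{j=0}^k\alpha_jz^{n-j}-\partial_tz(t_n),\qquad\max_n\|f^n\|=O(\tau).
\]
Let $m':=\lceil(t_*-\delta/2)/\tau\rceil$. For $n>m'$, the function $f^n$ vanishes in $G$. Because $|\partial\omega|=0$, it can then be included in the control. Also, $f^n=0$ when $t_n\geq T-\delta/2$. We therefore look for a solution to \eqref{scheme} of the form
\[
y^n=z^n+e^n,\qquad v^n=u(t_n)+f^n\one_{\{n>m'\}}+g^n .
\]
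The error $e$, whose state we denote by $E^n$, must satisfy
\[
(L_Ne)^n=g^n\one_\omega-f^n\one_{\{n\leq m'\}},\qquad|E^0|\leq\sqrt k\,\|y_0-z(0)\|+o(1).
\]

We take $g=0$ outside two windows. On $[0,t_*/2]$, let $g$ be the control of Proposition~\ref{prop:window} for the datum $E^0$ and some fixed exponent. By \eqref{stab}, $g$ and $e$ are bounded on this window by $C|E^0|+o(1)$, with $C$ independent of $\delta$. From the end of the window up to level $m'$, $|E^n|=o(1)$.

The second window is $[t_*-\delta/2,\,T-\delta/4]$, of length $\theta T+\delta/4$. There we apply Proposition~\ref{prop:window} to $E^{m'}$, with an exponent $\gamma>\theta$. Both $g$ and $e$ are $o(1)$ on this window. From its end on, $R|E^n|\leq CRN^{-\gamma N/k}\to0$.

The weights are bounded on $[0,T-\delta/4]$, and their bound on $[0,t_*/2]$ does not depend on $\delta$. The Riemann sums of $(z,u)$ converge to $J(z,u)$. Consequently,
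\[
\limsup\,(\min J_{R,N})^{1/2}\leq J(z,u)^{1/2}+C\|y_0-z(0)\| .
\]
Letting $\delta\to0$, we obtain \eqref{limsup}.

\smallskip
\emph{Step 3: passage to the limit.} We argue as in \cite[Proposition 2.5]{FMS}. Let $W_N\in L^2(Q)\times L^2(Q_\omega)$ be the optimal discrete pair multiplied by the weights of \eqref{discrete}, so that $\|W_N\|^2=2\min J_{R,N}$. The weights are bounded from below, and they converge to $\rho$ and $\rho_0$ uniformly on compact subsets of $\overline\Omega\times[0,T)$. Hence any subsequence has a further subsequence along which
\[
(y_{R,N},v_{R,N})\rightharpoonup(y,v),\qquad W_N\rightharpoonup(\rho y,\rho_0v).
\]
By \eqref{optfinal} and Lemma~\ref{lem:confine}, $(y,v)$ is admissible in \eqref{limit}. By lower semicontinuity and \eqref{limsup}, it equals $(\widehat y_\theta,\widehat v_\theta)$, and the norms of the $W_N$ converge. Thus the whole sequence $W_N$ converges strongly. Dividing by the weights ends the proof.
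\end{proof}

\subsection{The additional constraint is active}

\begin{proposition}\label{prop:generic}
For every $\theta\in(0,1)$, the set $X_\theta$ of initial states for which $\widehat v_\theta=\widehat v$ is a proper closed subspace of $L^2(\Omega)$.
\end{proposition}

\begin{proof}
The map $y_0\mapsto(\widehat y,\widehat v)$ is linear and bounded, and $y_0\in X_\theta$ if and only if $\widehat y$ satisfies \eqref{constraint}. So $X_\theta$ is a closed subspace. Suppose that it is all of $L^2(\Omega)$.

Fix $t'\in((1-\theta)T,T)$ and a non-zero $\psi\in C_c^\infty(G)$. Let $\langle\cdot\,,\cdot\rangle$ be the scalar product associated with $2J$. By the Riesz theorem, there is $(y,v)\in\mathcal C(0,T)$ such that
\begin{equation}\label{riesz}
\langle(y,v),(z,u)\rangle=(z(t'),\psi)
\end{equation}
for all $(z,u)\in\mathcal C(0,T)$. For an optimal pair $(z,u)$ with any initial state, the left-hand side vanishes by optimality, and the right-hand side vanishes by our assumption. Therefore \eqref{riesz} holds for all trajectories of finite cost.

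Any trajectory $(z,u)$ on $(0,t')$ can be continued to a trajectory of finite cost, which depends linearly and boundedly on $z(t')$ after time $t'$. Hence there exists $\psi'\in L^2(\Omega)$ such that
\[
\int_0^{t'}\big[(\rho^2y,z)+(\rho_0^2v,u)_\omega\big]\,dt=(z(t'),\psi')
\]
for all choices of $z(0)$ and $u$. Let $A:=-a\Delta+b$ with Dirichlet conditions, and let $p$ solve $-\partial_tp+Ap=-\rho^2y$ on $(0,t')$, with $p(t')=\psi'$. Green's formula turns the last identity into
\[
\int_0^{t'}(p-\rho_0^2v,u)_\omega\,dt=-(z(0),p(0)).
\]
Thus $p(0)=0$ and $v=\rho_0^{-2}p$ in $\omega$. With the self-adjoint operator $\mathcal A:=\operatorname{diag}(A,-A)$, the pair $U:=(y,p)$ satisfies
\[
\|\partial_tU+\mathcal AU\|\leq C\|U\|\ \text{ on }(0,t'),\qquad U(0)=0 .
\]

We conclude by a standard convexity argument, as in \cite{LP}. Let $0<t''<t'$, and let $\chi$ be a smooth function equal to $1$ on $[0,t'']$ and to $0$ near $t'$. Put $\Phi:=s(t'-t)^2$ and $V:=e^\Phi\chi U$. By parabolic regularity, $\partial_tV$ and $\mathcal AV$ are square integrable, and $V(0)=V(t')=0$. Therefore
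\[
2s\int_0^{t'}\|V\|^2=2\int_0^{t'}\big(\partial_tV,(\mathcal A-\Phi')V\big)\leq\int_0^{t'}\|\partial_tV+(\mathcal A-\Phi')V\|^2\leq C\int_0^{t'}\|V\|^2+Ce^{2s(t'-t'')^2}.
\]
Letting $s\to\infty$, we find $U=0$ on $[0,t'']$. Since $t''$ is arbitrary, $y(t')=0$.

Taking $(z,u)=(y,v)$ in \eqref{riesz} now gives $(y,v)=0$. Hence $(z(t'),\psi)=0$ for every trajectory of finite cost. This is false if $z(0)$ is an eigenfunction not orthogonal to $\psi$ and $u=0$ on $(0,t')$.
\end{proof}

\begin{corollary}\label{cor:iff}
There is a dense $G_\delta$ subset of $L^2(\Omega)$ such that, for $y_0$ in this set and any sequence $R_N\to\infty$,
\[
v_{R,N}\to\widehat v\ \text{ in }L^2(Q_\omega)\quad\Longleftrightarrow\quad\log R=o(N\log N).
\]
\end{corollary}

\begin{proof}
Remove from $L^2(\Omega)$ the subspaces $X_{1/j}$, $j\geq2$, and the subspace of functions that vanish in $G$. By Baire's theorem, a dense $G_\delta$ set is left. It meets no $X_\theta$, because these spaces increase as $\theta$ decreases. It remains to apply Theorem~\ref{thm:limit} along subsequences on which $\theta_N$ converges in $[0,\infty]$.
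\end{proof}

\section{The case of the Stokes system}\label{sec:stokes}

Let $d\in\{2,3\}$, let $\partial\Omega$ be of class $C^\infty$ and let $a>0$ be constant. Denote by $\mathbf H$ the closure in $L^2(\Omega)^d$ of the divergence-free test fields, by $\mathbb P$ the orthogonal projection onto $\mathbf H$, and by $A=-a\mathbb P\Delta$ the Stokes operator with no-slip conditions. We consider \eqref{scheme} and \eqref{discrete} with $y_0\in\mathbf H$, $A_n=A$ and right-hand side $\mathbb P(v^n\one_\omega)$.

Let $\Pi_s$ be the spectral projection of $A$ onto the eigenvalues not exceeding $s^2$. Chaves-Silva and Lebeau \cite{CL} proved that
\begin{equation}\label{spectral}
\|u\|\leq Ce^{Cs}\|u\|_\omega\qquad\forall s>0,\quad\forall u\in\Pi_s\mathbf H .
\end{equation}

\begin{theorem}
Theorem~\ref{thm:upper} holds for the Stokes system. If $\operatorname{curl}y_0\not\equiv0$ in $G$, the conclusions of Theorem~\ref{thm:lower} and Theorem~\ref{thm:limit}(b) hold as well.
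\end{theorem}

\begin{proof}
The estimates \eqref{stab} are unchanged. For the first assertion, it is thus enough to prove Proposition~\ref{prop:step}. Take $m=0$, $s\geq1$, $\eps=1$ in \eqref{mu} and $q:=\lceil s/\mu\rceil$. If $\ell\leq q+k$, we may take $v=0$, so assume $\ell>q+k$.

Let $\bar y$ be the uncontrolled solution. Let $\chi_n$ equal $1$ for $n\leq0$, equal $0$ for $n\geq q$, and be affine in between. The sequence $f:=L_N(\chi\Pi_s\bar y)$ takes values in $\Pi_s\mathbf H$, vanishes for $n\geq q+k$ and satisfies
\[
\tau\sum_n\|f^n\|^2\leq C(q\tau)^{-1}|Y^0|^2\leq Cs|Y^0|^2 .
\]
By \eqref{spectral}, we can solve $\Pi_s\mathbb P(v^n\one_\omega)=f^n$ with $\|v^n\|_\omega\leq e^{Cs}\|f^n\|$. For this control, $\Pi_sy=\chi\Pi_s\bar y$. Hence $\Pi_sY^{q+k}=0$, $|Y^{q+k}|\leq e^{Cs}|Y^0|$, and no control acts afterwards.

Consider an uncontrolled mode with eigenvalue $\lambda>s^2$, and put $z:=\tau\lambda$. We claim that
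\[
|y^{n+j}|\leq C(1+z)^{-j/k}|Y^n|\qquad\forall j\geq0 .
\]
This is clear for $k=1$. For $k=2$, the characteristic roots are $\zeta_\pm=(2\mp\sqrt{1-2z})^{-1}$. They satisfy $|\zeta_+|^2\leq(1+z)^{-1}$ and $|\zeta_-|^2\leq(3+2z)^{-1}\leq\frac12(1+z)^{-1}$. The claim then follows from
\[
y^{n+j}=\zeta_+^jy^n+(y^n-\zeta_+y^{n-1})\sum_{i=1}^j\zeta_+^{j-i}\zeta_-^i .
\]
Since $(1+z)^{1/k}\geq e^\mu$ and $\mu(q+k+1)\leq Cs$, we obtain \eqref{step}.

For the lower bounds, observe that $(y_0,\psi)\neq0$ for some divergence-free $\psi\in C_c^\infty(G)^d$. Convolutions and the operator $D=-\tau a\Delta$ preserve the divergence-free condition, and testing the scheme against such fields eliminates the pressure. So \eqref{back} holds for this $\psi$. The proof of Lemma~\ref{lem:confine} then gives $(y(t),\psi)=0$ for $t>(1-\theta)T$. The proofs of Theorem~\ref{thm:lower} and Theorem~\ref{thm:limit}(b) need nothing more.
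\end{proof}

\section{Summary and further comments}\label{sec:comments}

For constant coefficients, we have found exactly how far the two truncation results of \cite{FMS} extend to the Euler and Gear schemes. If $y_0\not\equiv0$ in $G$, the final state cannot go below $(c/N)^{N/k}$, whatever $R$ is. For generic $y_0$, and provided $|\partial\omega|=0$, convergence to $\widehat v$ holds precisely when $\log R=o(N\log N)$. In particular, any choice with $R\to\infty$ and $R\leq e^{CN}$ is safe.

In the range $0<\theta<1$, the controls are bounded and convergent, and the final state is extremely small. These observations alone therefore do not show that the right control is being computed. For orientation, the largest value in Test~\#2 of \cite{FMS}, namely $R=10^8$ with $N=20$, gives $\theta_N\approx0.31$ for the Euler scheme. Our statements are asymptotic, however, and do not measure the error for a given $N$.

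Several questions remain open. We have not discretized in space, and a mesh will impose its own restrictions on $R$. The lower bounds show that Theorem~\ref{thm:upper} cannot be improved in its class of coefficients, but we have not proved them for each variable $a$ and $b$. For the Gear scheme, they concern the pair $(y^N,y^{N-1})$; if only $y^N$ is penalized, the threshold may be different. Finally, we have not identified the limit problem for the Stokes system when $0<\theta<1$.

\end{document}
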